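\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Quantum Advantage in Locally Differentially Private Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nam, Park, Lee, and Bae proved that quantum privacy mechanisms can attain larger error exponents than all classical ones when smoothed point mass distributions are tested under local differential privacy.
We give a short, non-asymptotic proof of their theorem.
On the quantum side, we assign anticommuting observables to the inputs, so that a single matrix identity yields both the privacy guarantee and the trace distances between the hypotheses.
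On the classical side, we use only the fact that the rows of a private mechanism lie in a box.
The resulting bounds give a strict advantage in both symmetric and asymmetric testing, for every alphabet size $v\geq 3$, every smoothing parameter, and every privacy parameter $0<\epsilon\leq 1/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{ata} collected for statistical inference can expose the people who supply it.
Under local differential privacy (LDP) \cite{KLNRS,DJW}, each person limits this exposure by randomizing their datum before releasing it.
The best accuracy that remains possible at a given privacy level is called the optimal \emph{privacy-utility trade-off} (PUT).
If a quantum state may be released instead, the corresponding constraint is quantum LDP (QLDP), and a strict improvement of the PUT is called a \emph{quantum advantage}.

Yoshida and Hayashi \cite{YH} ruled out such an advantage for binary data, and Yoshida \cite{Y20} found one on larger alphabets for a utility built from a quantum Fisher information.
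Nam, Park, Lee, and Bae \cite{NPLB} then established an advantage in an operational task, the testing of smoothed point masses.
Their theorem covers alphabet sizes $3\leq v\leq 9$ in symmetric testing and $v\in\{4,9\}$ in asymmetric testing.
Its proof evaluates the error exponents of depolarized symmetric informationally complete (SIC) states, optimizes over extremal classical mechanisms \cite{KOV}, and expands both results as the privacy parameter $\epsilon$ tends to zero.

Two later works extend the theorem to all $v\geq3$ and all smoothing parameters.
Yoshida \cite{Y26}, whose work is the closest to ours, determined the leading terms of the classical and quantum PUTs as $\epsilon\to0$.
That paper uses mechanisms built from equi-isoclinic tight fusion frames and second-order expansions in terms of monotone metrics.
It also studies ranges of $\epsilon$, and reaches moderate privacy levels conditionally on a conjecture about such frames.
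Jung, Nam, and Lee \cite{JNL} obtained an advantage in the limit $\epsilon\to0$ from one entangled qubit pair and one classical bit per user.
They use tetrahedral configurations and shared randomness, and compare with the classical asymptotics of \cite{Y26}.

Our contribution is a simpler proof, in which no error exponent is evaluated, no optimal mechanism is identified, and no limit is taken.
We bound both exponents by squared Euclidean distances, from below for one quantum mechanism and from above for every classical mechanism.
The two comparisons reduce to the same inequality, $e^{2\epsilon}<3-4/v$.
Beyond the formulas for the error exponents, which are part of the problem statement in \cite{NPLB}, the only information-theoretic result that we quote without proof is Pinsker's inequality.

The ingredients have earlier sources.
Our mechanism is a variant of the isoclinic mechanisms of \cite{Y26} in which the tight frame condition is dropped.
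It is written with the Jordan--Wigner matrices \cite{JW}, and representing Euclidean vectors by such observables is familiar from the work of Tsirelson \cite{Tsi}.
The classical bound combines normalization by the smallest output probability, as in \cite{DJW}, with the argument behind Popoviciu's variance inequality \cite{Pop}.
As in \cite{NPLB}, a minimum over hypotheses is bounded by an average.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem, and Section~\ref{sec:main} states the theorem.
The quantum and classical bounds appear in Sections~\ref{sec:Q} and~\ref{sec:C}.
They are compared in Section~\ref{sec:adv} and proved in Section~\ref{sec:pfs}.
Section~\ref{sec:conc} discusses the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Logarithms are natural, and $[v]:=\{1,\ldots,v\}$.
The standard basis of $\mathbb{R}^v$ is $\be_1,\ldots,\be_v$.
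We use $\|\cdot\|_2$ for the Euclidean norm of a vector and $\|\cdot\|_1$ for the trace norm of a matrix.
A state is a positive semidefinite matrix of trace one.
Inequalities between vectors are entrywise, and inequalities between Hermitian matrices refer to the semidefinite order.

\subsection{Quantum local differential privacy}
\begin{definition}
Let $\epsilon>0$.
A family $T=(T_x)_{x\in[v]}$ of states on $\mathbb{C}^d$ is an $\epsilon$-QLDP mechanism if $T_x\leq e^\epsilon T_{x'}$ for all $x,x'$.
A family $q=(q_x)_{x\in[v]}$ of probability vectors in $\mathbb{R}^b$ is an $\epsilon$-LDP mechanism if $q_x\leq e^\epsilon q_{x'}$ for all $x,x'$.
\end{definition}

We view $q$ as a matrix with rows $q_x$ and entries $q_{xy}$.
Probability vectors are identified with diagonal states, so the definitions below apply to both kinds of mechanism.

\subsection{Hypothesis testing}
The Chernoff information and the relative entropy of two states are
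\begin{align}
C(\rho,\sigma)&:=-\log\min_{s\in[0,1]}\Tr(\rho^s\sigma^{1-s}),\\
D(\rho\|\sigma)&:=\Tr(\rho(\log\rho-\log\sigma)).
\end{align}
Both have standard lower bounds in terms of the trace norm:
\begin{equation}\label{eq:lower}
C(\rho,\sigma)\geq\tfrac18\|\rho-\sigma\|_1^2,\qquad
D(\rho\|\sigma)\geq\tfrac12\|\rho-\sigma\|_1^2.
\end{equation}
The second is the quantum Pinsker inequality \cite{HOT}.
The first follows from an inequality of Holevo \cite{Hol}, whose proof we recall.
Put $B=\Tr(\sqrt\rho\sqrt\sigma)$ and $R_\pm=\sqrt\rho\pm\sqrt\sigma$.
Then $\rho-\sigma=\frac12(R_+R_-+R_-R_+)$, so the Cauchy--Schwarz inequality gives
\begin{align}
\|\rho-\sigma\|_1^2&\leq\Tr(R_+^2)\,\Tr(R_-^2)=4(1-B^2)\nonumber\\
&\leq-8\log B\leq 8\,C(\rho,\sigma).
\end{align}

\section{Problem formulation}\label{sec:problem}
We work in the model of \cite{NPLB}.
Fix $v\geq2$ and $\eta\in(0,1]$.
Let $P^0$ be the uniform distribution on $[v]$, and define the smoothed point masses
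\begin{equation}
P^{h,\eta}:=\eta\,\be_h+(1-\eta)P^0,\qquad h\in[v].
\end{equation}
Independent samples from an unknown distribution $P$ pass through a mechanism $T$, so the collector receives copies of $\rho_P:=\sum_xP_xT_x$.
We write $\rho_{h,\eta}$ and $\rho_0$ for the states that correspond to $P^{h,\eta}$ and $P^0$.
For a classical mechanism, we write $\tilde q_{h,\eta}$ and $\tilde q_0$ instead.

In symmetric testing, $P=P^{h,\eta}$ and the collector must identify $h$.
In asymmetric testing, the null hypothesis $P\in\{P^{h,\eta}\}_{h\in[v]}$ is tested against $P=P^0$.
The respective utilities are
\begin{align}
S^\eta(T)&:=\min_{h\neq h'}C(\rho_{h,\eta},\rho_{h',\eta}),\\
A^\eta(T)&:=\min_{h}D(\rho_{h,\eta}\|\rho_0).
\end{align}
These are the optimal exponents of the average error probability \cite{Li} and of the type II error probability \cite{Hay,BDKSSS}.

The quantum PUTs $S_{\mathrm Q}^\eta(v,\epsilon)$ and $A_{\mathrm Q}^\eta(v,\epsilon)$ are the suprema of these utilities over $\epsilon$-QLDP mechanisms.
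The classical PUTs $S_{\mathrm C}^\eta(v,\epsilon)$ and $A_{\mathrm C}^\eta(v,\epsilon)$ are the suprema over $\epsilon$-LDP mechanisms.
As in \cite{NPLB}, all finite output sizes $d$ and $b$ are allowed.

\section{Summary of main results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $v\geq3$, $\eta\in(0,1]$, and
\begin{equation}\label{eq:range}
0<\epsilon<\frac12\log\left(3-\frac4v\right).
\end{equation}
Then
\begin{equation}
S_{\mathrm Q}^\eta(v,\epsilon)>S_{\mathrm C}^\eta(v,\epsilon),\qquad
A_{\mathrm Q}^\eta(v,\epsilon)>A_{\mathrm C}^\eta(v,\epsilon).
\end{equation}
In particular, both inequalities hold for all $\epsilon\in(0,1/4]$.
\end{theorem}

The main theorem of \cite{NPLB} asserts that there are $\epsilon_0,\epsilon_1>0$ and $\eta_0<1$ with two properties.
Both inequalities hold for $v\in\{4,9\}$, $\epsilon\in(0,\epsilon_0]$, and $\eta\in[\eta_0,1]$, and the first holds for $3\leq v\leq9$, $\epsilon\in(0,\epsilon_1]$, and $\eta=1$.
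Theorem~\ref{thm:main} gives this with $\epsilon_0=\epsilon_1=1/4$ and any $\eta_0\in(0,1)$.

The following picture may guide the reader through the proof.
For small $\epsilon$, the outputs of a classical mechanism lie in a Euclidean ball of \emph{radius} about $\epsilon/2$.
The outputs of our quantum mechanism form a regular simplex with \emph{edge length} about $\epsilon$.
A segment of length $\epsilon$ fits in such a ball, but an equilateral triangle of side $\epsilon$ does not.

\section{Proposed QLDP mechanism}\label{sec:Q}
Let $\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathsf Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.
In dimension $d=2^v$, define
\begin{equation}
\Gamma_x:=\mathsf Z^{\otimes(x-1)}\otimes\mathsf X\otimes I_2^{\otimes(v-x)},\qquad x\in[v].
\end{equation}
Each $\Gamma_x$ is Hermitian and traceless, and $\Gamma_x^2=I$.
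For $x<x'$, the tensor factors of $\Gamma_x$ and $\Gamma_{x'}$ anticommute in position $x$ and commute elsewhere, so $\Gamma_x\Gamma_{x'}=-\Gamma_{x'}\Gamma_x$.
Hence, for $a\in\mathbb{R}^v$, the matrix $\Gamma(a):=\sum_xa_x\Gamma_x$ satisfies
\begin{equation}\label{eq:clifford}
\Gamma(a)^2=\|a\|_2^2\,I,
\end{equation}
and all its eigenvalues are $\pm\|a\|_2$.
Our mechanism is
\begin{equation}\label{eq:mech}
T_x^*:=\frac{I+t\,\Gamma_x}{d},\qquad t:=\frac{e^\epsilon-1}{\sqrt{e^{2\epsilon}+1}}.
\end{equation}
Each $T_x^*$ is a state because $0<t<1$.

\begin{proposition}\label{prop:Q}
Let $v\geq2$, $\epsilon>0$, and $\eta\in(0,1]$.
Then $T^*$ is an $\epsilon$-QLDP mechanism, and
\begin{align}
S^\eta(T^*)&\geq\frac{\eta^2(e^\epsilon-1)^2}{4(e^{2\epsilon}+1)},\label{eq:SQ}\\
A^\eta(T^*)&\geq\frac{v-1}{v}\cdot\frac{\eta^2(e^\epsilon-1)^2}{2(e^{2\epsilon}+1)}.\label{eq:AQ}
\end{align}
\end{proposition}

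The proof, given in Section~\ref{sec:pfQ}, applies \eqref{eq:clifford} once for privacy and once for utility.

\section{Classical PUT}\label{sec:C}
\begin{proposition}\label{prop:C}
Let $v\geq2$, $\epsilon>0$, and $\eta\in(0,1]$. Then
\begin{align}
S_{\mathrm C}^\eta(v,\epsilon)&\leq\frac{v}{v-1}\cdot\frac{\eta^2(e^\epsilon-1)^2}{16},\label{eq:SC}\\
A_{\mathrm C}^\eta(v,\epsilon)&\leq\frac{\eta^2(e^\epsilon-1)^2}{8}.\label{eq:AC}
\end{align}
\end{proposition}

The proof, given in Section~\ref{sec:pfC}, uses a reverse form of \eqref{eq:lower} with the same constants.
For $m\in\mathbb{R}^b$ with positive entries, define the weighted Euclidean norm
\begin{equation}
\|u\|_m^2:=\sum_{y\in[b]}\frac{u_y^2}{m_y}.
\end{equation}

\begin{lemma}\label{lem:upper}
If $p$ and $r$ are probability vectors with $p\geq m$ and $r\geq m$, then
\begin{equation}\label{eq:upper}
C(p,r)\leq\tfrac18\|p-r\|_m^2,\qquad D(p\|r)\leq\tfrac12\|p-r\|_m^2.
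\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $z\mapsto z\log(z/r_y)-z+r_y$ and its derivative vanish at $z=r_y$.
Its second derivative is $1/z$, which is at most $1/m_y$ for $z\geq m_y$.
Therefore
\begin{equation}
p_y\log\frac{p_y}{r_y}-p_y+r_y\leq\frac{(p_y-r_y)^2}{2m_y},
\end{equation}
and summing over $y$ gives the bound on $D$.

Next, let $w=(p+r)/2$, so that $w\geq m$.
For every $s\in[0,1]$, Jensen's inequality and the bound on $D$ give
\begin{align}
-\log\sum_yp_y^sr_y^{1-s}
&=-\log\sum_yw_y\Big(\frac{p_y}{w_y}\Big)^{s}\Big(\frac{r_y}{w_y}\Big)^{1-s}\nonumber\\
&\leq sD(w\|p)+(1-s)D(w\|r)\nonumber\\
&\leq\frac12\Big\|\frac{p-r}{2}\Big\|_m^2.
\end{align}
Maximizing over $s$ gives the bound on $C$.
\end{IEEEproof}

\section{Analytic proof of quantum advantage}\label{sec:adv}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The right-hand sides of \eqref{eq:SC} and \eqref{eq:AC} are positive.
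Multiplying them by
\begin{equation}\label{eq:kappa}
\kappa:=\frac{4(v-1)}{v(e^{2\epsilon}+1)}
\end{equation}
gives the right-hand sides of \eqref{eq:SQ} and \eqref{eq:AQ}, respectively.
Thus both quantum PUTs strictly exceed the classical ones when $\kappa>1$, that is, when $e^{2\epsilon}<3-4/v$.
This is condition \eqref{eq:range}.
It holds for $v\geq3$ and $\epsilon\leq1/4$ because $e^{1/2}<5/3\leq3-4/v$.
\end{IEEEproof}

\section{Proofs of Propositions}\label{sec:pfs}

\subsection{Proof of Proposition~\ref{prop:Q}}\label{sec:pfQ}
For $x\neq x'$, the vector $a=e^\epsilon\be_{x'}-\be_x$ satisfies $t\|a\|_2=e^\epsilon-1$.
By \eqref{eq:clifford},
\begin{equation}
d\,(e^\epsilon T^*_{x'}-T^*_x)=(e^\epsilon-1)I+t\,\Gamma(a)\geq0,
\end{equation}
so $T^*$ is an $\epsilon$-QLDP mechanism.

For any distributions $P,P'$ on $[v]$, we have $\rho_P-\rho_{P'}=\frac td\Gamma(P-P')$.
By \eqref{eq:clifford} again,
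\begin{equation}\label{eq:isometry}
\|\rho_P-\rho_{P'}\|_1=t\,\|P-P'\|_2.
\end{equation}
In particular, for $h\neq h'$,
\begin{align}
\|\rho_{h,\eta}-\rho_{h',\eta}\|_1^2&=t^2\eta^2\|\be_h-\be_{h'}\|_2^2=2t^2\eta^2,\\
\|\rho_{h,\eta}-\rho_0\|_1^2&=t^2\eta^2\|\be_h-P^0\|_2^2=\tfrac{v-1}{v}\,t^2\eta^2.
\end{align}
Substituting these values into \eqref{eq:lower} proves \eqref{eq:SQ} and \eqref{eq:AQ}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:C}}\label{sec:pfC}
Let $q$ be an $\epsilon$-LDP mechanism, and put $m_y:=\min_xq_{xy}$.
If $m_y=0$, then the whole column $y$ is zero, and we delete it.
We now have $m_y>0$ for all $y$, $\sum_ym_y\leq1$, and
\begin{equation}\label{eq:box}
m\leq q_x\leq e^\epsilon m\qquad\text{for all }x\in[v].
\end{equation}
The center $c=\frac{e^\epsilon+1}{2}m$ of this box satisfies $|q_{xy}-c_y|\leq\frac{e^\epsilon-1}{2}m_y$, so $\|q_x-c\|_m^2\leq(e^\epsilon-1)^2/4$ for all $x$.
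The vector $\tilde q_0$ is the mean of the rows, and hence minimizes the mean squared distance to them.
It follows that
\begin{equation}\label{eq:var}
V:=\frac1v\sum_h\|q_h-\tilde q_0\|_m^2\leq\frac{(e^\epsilon-1)^2}{4}.
\end{equation}
Expanding the squares about $\tilde q_0$ also gives the average over ordered pairs,
\begin{equation}\label{eq:pairs}
\frac{1}{v(v-1)}\sum_{h\neq h'}\|q_h-q_{h'}\|_m^2=\frac{2v}{v-1}V.
\end{equation}

The distributions $\tilde q_0$ and $\tilde q_{h,\eta}=\eta q_h+(1-\eta)\tilde q_0$ are mixtures of rows, so they are at least $m$.
Applying Lemma~\ref{lem:upper} and bounding each minimum by the average, we obtain
\begin{align}
S^\eta(q)&\leq\frac{\eta^2}{8}\min_{h\neq h'}\|q_h-q_{h'}\|_m^2\leq\frac{v}{v-1}\cdot\frac{\eta^2V}{4},\\
A^\eta(q)&\leq\frac{\eta^2}{2}\min_h\|q_h-\tilde q_0\|_m^2\leq\frac{\eta^2V}{2}.
\end{align}
Inserting \eqref{eq:var} and taking the supremum over $q$ proves \eqref{eq:SC} and \eqref{eq:AC}. \hfill$\blacksquare$

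\section{Conclusion \& Discussions}\label{sec:conc}
The quantum advantage of \cite{NPLB} follows from the identity \eqref{eq:clifford}, the box constraint \eqref{eq:box}, and quadratic bounds on the two divergences.
We close with two observations, neither of which is needed for Theorem~\ref{thm:main}.

\begin{remark}
The argument also recovers the sharp high-privacy ratio as a lower bound.
The variance of column $y$ is a convex function on $[m_y,e^\epsilon m_y]^v$, so it is largest at a vertex.
At a vertex with $k$ large entries, it equals $k(v-k)(e^\epsilon-1)^2m_y^2/v^2$.
Hence the factor $1/4$ in \eqref{eq:var} can be replaced by $\lfloor v/2\rfloor\lceil v/2\rceil/v^2$, and $\kappa$ by
\begin{equation}
\frac{v(v-1)}{\lfloor v/2\rfloor\lceil v/2\rceil(e^{2\epsilon}+1)}.
\end{equation}
As $\epsilon\to0$, this tends to the exact limiting ratio of the quantum and classical PUTs found in \cite[Thm.~3.3]{Y26}.
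\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if the smoothed point masses are replaced by any nonempty finite family of non-uniform distributions that is closed under permutations of $[v]$.
Let $u\in\mathbb{R}^v$ have zero sum, and let $\pi$ be a uniformly random permutation.
Then $\mathbb{E}[u_{\pi(x)}u_{\pi(x')}]$ equals $\|u\|_2^2/v$ for $x=x'$ and $-\|u\|_2^2/(v(v-1))$ otherwise, so
\begin{equation}\label{eq:perm}
\mathbb{E}\Big\|\sum_xu_{\pi(x)}q_x\Big\|_m^2=\frac{v}{v-1}V\|u\|_2^2.
\end{equation}
Take $u$ to be a shortest difference between two distinct members of the family in symmetric testing, and between a member and $P^0$ in asymmetric testing.
Let $\alpha=1/8$ and $\alpha=1/2$ in the two cases.
By Lemma~\ref{lem:upper}, \eqref{eq:var}, and \eqref{eq:perm}, every classical utility is at most $\alpha t^2\|u\|_2^2/\kappa$.
By \eqref{eq:lower} and \eqref{eq:isometry}, the utility of $T^*$ is at least $\alpha t^2\|u\|_2^2$.
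\end{remark}

The longer analyses contain further information that our proof does not give.
This includes the exact classical PUTs in \cite{NPLB}, the quantum converse in \cite{Y26}, and the small quantum systems used in \cite{NPLB,JNL}, whereas $T^*$ uses $v$ qubits.
We have also not optimized the range \eqref{eq:range}: for $v=4$ and $9$ and suitable $\eta$, the numerical results of \cite{NPLB} show an advantage up to $\epsilon=1$.
The lower bounds \eqref{eq:lower} stay bounded as $\epsilon$ grows, so the low-privacy regime would call for different estimates.

\end{document}
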